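\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1]{\par\noindent{\bf Proof #1:}}{\hfill$\Box$\par\medskip}
\newcommand{\dfn}{\stackrel{\triangle}{=}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Patterns of Markov Sequences of Order Two or More:\\
Entropy to Within $o(1)$ and Shannon's Unicity Distance\\
for Almost All Large-Alphabet Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{pattern} of a sequence records which of its positions hold equal letters. Its block entropy has been studied in detail for i.i.d.\ sources. This paper treats sources with memory over $k\to\infty$ letters. An upper bound on the pattern entropy is derived for every source with full support. It involves only the probability of the sequence and the number of its distinct letters. For every fixed order $m\ge2$, a Markov source with a uniformly drawn transition matrix and a uniform initial state is shown to attain the bound with an expected gap of $o(1)$ nats per \emph{block}, uniformly in the block length. The entropy lost in passing to the pattern is Shannon's equivocation of the simple substitution cipher. For almost all of these sources, his estimate $n^*=(\ln k!)/R$ of the unicity distance, where $R$ is the redundancy per letter, is exact. Within a window of order $\sqrt{n^*}$ letters, the cryptogram changes from being indistinguishable from uniform noise to revealing the whole key, with a Gaussian profile. For first order sources drawn in the same way, the estimate is too small by about ten percent. The leading term of the unicity distance is found for every fixed order and every fixed symmetric Dirichlet prior.
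\end{abstract}

\section{Introduction}

The pattern $\Psi(x^n)$ of a sequence $x^n$ is obtained by numbering its distinct letters as they first appear. For example, $\Psi(banana)=123232$. Patterns arise in compression over unknown alphabets \cite{osz}, such as the set of words of a language. The entropy of the pattern is the cost of describing a text without its dictionary.

For a fixed source and $n\to\infty$, pattern entropy \emph{rates} were found in \cite{gw}, \cite{osvz}, also for sources with memory. Rates do not show the decrease from the entropy of a block to that of its pattern, which is large when the alphabet is large. For i.i.d.\ sources, Shamir bounded this decrease in general \cite{sh1} and evaluated the bounds for uniform and monotonic distributions \cite{sh2}. His method exchanges letters of nearly equal probabilities. It does not extend to sources with memory, where an exchange also alters the contexts of other letters.

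The decrease has an older meaning. If $X^n$ is enciphered by a uniformly random permutation of its $k$ letters, the cryptogram conveys exactly the pattern. Hence, $H(X^n)-H(\Psi^n)$ is the message equivocation of the \emph{simple substitution cipher}. Shannon \cite{shannon} estimated equivocations by replacing a given cipher by a random one, in which different keys decipher independently. For substitution, this predicts that the solution becomes unique after
\begin{equation}
 n^* \dfn \frac{\ln k!}{R} \label{eq:nstar}
\end{equation}
letters, where $R$ is the redundancy per letter. Hellman \cite{hellman} showed that the random cipher model is conservative. Whether it is \emph{accurate} for substitution is a different question, because the $k!$ decipherments of one cryptogram are strongly dependent. Bounds for memoryless sources appear in \cite{blom}, \cite{dunham}, and for these sources \eqref{eq:nstar} can be far off (see Subsection~\ref{sec:iid}). Discrepancies for English were reported in \cite{rk}, \cite{lin}. Order of magnitude error bounds for translating some random languages were given in \cite{ggkp}.

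This paper studies both questions for Markov sources of fixed order $m$ whose transition probabilities are drawn from a symmetric Dirichlet prior, with $k\to\infty$. A property holds for \emph{almost all} sources if its prior probability tends to $1$. For $m\ge2$, under an explicit condition that the uniform and Jeffreys priors both satisfy, the pattern entropy is determined to within an additive $o(1)$ at every block length. The pattern behaves like that of the uniform i.i.d.\ source until $n^*$. It then determines the whole sequence after $O(\sqrt{n^*})$ more letters. Thus, Shannon's estimate is correct for these sources, and its error is given by a Gaussian law. For all fixed orders and priors, a second threshold, due to exchanges of two letters, decides whether \eqref{eq:nstar} gives the leading term.

The closest techniques are those of graph and database alignment. We take from Wu, Xu, and Yu \cite{wxy} the idea of grouping permutations by their fixed sets and conditioning on an event that controls all such sets at once. Bhattacharyya bounds for permutations near the identity, and converses through transpositions, appear in \cite{cmk}, \cite{gan}, \cite{wxy}. In those works, the edges or records are independent, and the thresholds for weighted graphs are located to within factors $1\pm\eps$. Here, all transitions lie on one trajectory, and the entropy is needed to within $o(1)$ inside the critical window. The truncation used there is suggested by the random energy model at its critical temperature \cite{bkl}. No result of these papers is used in the proofs.

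Section~\ref{sec:prelim} sets the notation, and Section~\ref{sec:general} gives the general bound. The results for Markov sources are stated in Section~\ref{sec:markov}. Section~\ref{sec:perm} bounds the contributions of different permutations, and Section~\ref{sec:proofs} completes the proofs.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are natural. Let $\Sigma\dfn\{1,\ldots,k\}$, let $P$ be a strictly positive distribution on $\Sigma^n$, and let $U$ be the uniform one. Write $X$ for $X^n\sim P$, $\Psi^n$ for its pattern, $K$ for the number of its distinct letters, and $E$ for expectation under $P$. A permutation $\sigma$ of $\Sigma$ acts on strings letter by letter. The probability that $P$ induces on the pattern is
\[
 P(\Psi^n)=\frac{1}{(k-K)!}\sum_\sigma P(\sigma X).
\]
Define $M\dfn k!$, $L(x)\dfn k^nP(x)$, $L\dfn L(X)$, and
\begin{equation}
 Z\dfn\sum_\sigma\frac{P(\sigma X)}{P(X)},\qquad
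 \Lambda\dfn\frac{P(\Psi^n)}{U(\Psi^n)}=\frac{LZ}{M}. \label{eq:ZL}
\end{equation}
Then, $Z\ge(k-K)!\ge1$, $EZ=M$, and $E[1/\Lambda]=1$.

Let the key $\Pi$ be a uniform permutation independent of $X$. Given the cryptogram $\Pi X$, the key $\Pi\sigma^{-1}$ has posterior probability $P(\sigma X)/(P(X)Z)$. In particular, the true key has posterior probability $1/Z$. The \emph{key equivocation} is thus
\[
 \cE_n\dfn H(\Pi\mid\Pi X)=E\ln Z .
\]
The divergence and the total variation distance between the pattern distributions of $P$ and $U$ are
\[
 D_n\dfn E\ln\Lambda,\qquad d_n\dfn E(1-1/\Lambda)^+ .
\]
They are also the divergence and the distance between the distribution of the cryptogram and $U$. By \eqref{eq:ZL},
\begin{equation}
 H(\Psi^n)=H(X^n)-\cE_n+E\ln(k-K)!=E\ln\frac{k^n(k-K)!}{k!}-D_n . \label{eq:ident}
\end{equation}

Let $P_c(n)$ be the largest probability with which a decoder that knows $P$ finds the whole key. For every $x>0$,
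\begin{equation}
 \max\left\{P(Z<2),\,e^{-\cE_n}\right\}\le P_c(n)\le x+P(Z<1/x). \label{eq:pc}
\end{equation}
Indeed, the maximum likelihood decoder is correct when $Z<2$, and sampling from the posterior is correct with probability $E[1/Z]\ge e^{-\cE_n}$. The probability that a decoder is correct while its output has posterior probability at most $x$ is at most $x$. For a process, $\cE_n$ is nonincreasing in $n$, and $D_n$, $d_n$, $P_c(n)$ are nondecreasing.

\section{A General Bound}
\label{sec:general}

\begin{theorem}
\label{thm:general}
For every strictly positive $P$ on $\Sigma^n$, with $q\dfn P(L\le M)$,
\begin{equation}
 H(\Psi^n)\le\overline H_n\dfn
 E\min\left\{\ln\frac1{P(X)},\ \ln\frac{k^n}{k!}\right\}+E\ln(k-K)!-q\ln q . \label{eq:Hbar}
\end{equation}
Equivalently, and with the same gap, $\cE_n\ge E[\ln(M/L)]^++q\ln q$.
\end{theorem}

\begin{proof}{of Theorem~\ref{thm:general}}
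Define
\begin{equation}
 T\dfn\frac{Z}{\max\{1,M/L\}} . \label{eq:T}
\end{equation}
By \eqref{eq:ident},
\begin{equation}
 \overline H_n-H(\Psi^n)=\cE_n-E[\ln(M/L)]^+-q\ln q=E\ln T-q\ln q . \label{eq:gap}
\end{equation}
If $L>M$, then $T=Z\ge1$. If $L\le M$, then $T=\Lambda$. For $q>0$, Jensen's inequality and $E[1/\Lambda]=1$ give
$E[\ln T\mid L\le M]\ge-\ln E[1/\Lambda\mid L\le M]\ge\ln q$.
\end{proof}

The minimum in \eqref{eq:Hbar} chooses between two descriptions of the pattern. One describes the sequence itself. The other ignores the source and uses only the symmetry among the letters. The last term is at most $1/e$ and is the cost of the choice. The bound contains no sum over permutations. It is a one-shot form of the random cipher estimate of \cite{shannon}, \cite{hellman}. The main result of the paper is that the bound is attained.

\section{Results for Markov Sources}
\label{sec:markov}

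Fix an order $m\ge1$ and a parameter $\alpha>0$. For each context $c\in\Sigma^m$, draw the row $p(\cdot\mid c)$ independently from the Dirichlet distribution with all $k$ parameters equal to $\alpha$. The choice $\alpha=1$ is the uniform distribution over all transition matrices, and $\alpha=1/2$ applies Jeffreys' prior to each row. The first $m$ letters are uniform and independent, and later letters follow $p$.

All quantities of Section~\ref{sec:prelim} refer to this source, with $p$ known. They are therefore functions of $p$. The symbols $\PP$ and $\EE$ refer to the joint distribution of $p$ and $X$. With $\psi$ denoting the digamma function, let
\begin{equation}
 R\dfn\psi(\alpha+1)-\ln\alpha,\quad V\dfn\psi'(\alpha+1),\quad
 \beta\dfn\frac{\Gamma(\alpha+\frac12)^2}{\Gamma(\alpha)\Gamma(\alpha+1)},\quad
 B\dfn1-\beta^{m+1}. \label{eq:const}
\end{equation}
Then, $R>0$ and $0<\beta<1$. A row has mean entropy $\ln k-R+O(1/k)$, so $R$ is the redundancy per letter. It defines $n^*$ through \eqref{eq:nstar}. The constant $B$ increases with $m$. As Table~\ref{tab} shows, $R<B$ for every $m\ge2$ under both standard priors.

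\begin{table}[ht]
\centering
\caption{Constants for the uniform and Jeffreys priors ($\gamma$ is Euler's constant).}
\label{tab}
\smallskip
\begin{tabular}{|c|c|c|c|c|}
\hline
$\alpha$ & $R$ & $\beta$ & $B$ for $m=1$ & $B$ for $m=2$\\ \hline
$1$ & $1-\gamma\approx0.4228$ & $\pi/4$ & $0.3831$ & $0.5155$\\
$1/2$ & $2-\gamma-\ln2\approx0.7296$ & $2/\pi$ & $0.5947$ & $0.7420$\\ \hline
\end{tabular}
\end{table}

\subsection{Pattern Entropy}

\begin{theorem}
\label{thm:main}
Fix $m\ge2$ and $\alpha$ such that $R<B$. Then,
\[
 \lim_{k\to\infty}\ \sup_{n>m}\ \EE\left|H(\Psi^n)-\overline H_n\right|=0 .
\]
\end{theorem}

For any choice of block lengths $n=n(k)$, almost all sources thus satisfy $H(\Psi^n)=\overline H_n-o(1)$. The error is for the whole block, although the decrease $H(X^n)-H(\Psi^n)$ reaches order $k\ln k$. For $n=O(k\ln k)$, the proof also identifies the probability of the observed pattern. With probability tending to $1$, it is $(1+o(1))P(X)$ if $L>M$, and $(q+o(1))U(\Psi^n)$ otherwise.

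Before the transition, the condition $R<B$ is not needed.

\begin{theorem}
\label{thm:short}
Fix $m\ge1$, $\alpha>0$, and $\eps\in(0,1)$. Then, as $k\to\infty$,
\[
 \EE\max_{m<n\le(1-\eps)n^*}\left|H(\Psi^n)-E\ln\frac{k^n(k-K)!}{k!}\right|
 =\EE\max_{m<n\le(1-\eps)n^*}D_n
 \le\begin{cases}o(1),&m\ge2,\\(\ln k)^{O(1)},&m=1.\end{cases}
\]
\end{theorem}

The expression $E\ln[k^n(k-K)!/k!]$ is the one evaluated in \cite[Theorem~3]{sh2} for the uniform i.i.d.\ source. For $m\ge2$, Theorem~\ref{thm:short} shows that the pattern code designed for that source has vanishing \emph{total} redundancy for almost all Markov sources in this range of $n$. In contrast, coding the sequence itself as uniform wastes about $R$ nats per letter.

\subsection{Unicity Distance}

\begin{theorem}
\label{thm:unicity}
Fix $m\ge1$, $\alpha>0$, and $\eps\in(0,1)$, and let
\[
 n_u\dfn\frac{k\ln k}{\min\{R,B\}} .
\]
As $k\to\infty$, if $n\le(1-\eps)n_u$, then $\EE P_c(n)\to0$. If $n\ge(1+\eps)n_u$, then $\EE P_c(n)\to1$ and $\EE\cE_n\to0$, and hence $\EE[H(X^n)-H(\Psi^n)]\to0$.
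\end{theorem}

Shannon's estimate therefore has the correct leading term if and only if $R\le B$. The second threshold comes from rare pairs of letters whose exchange makes the text more likely. Each occurrence of a letter takes part in $m+1$ transitions, so such pairs disappear sooner when $m$ is larger. Under the uniform prior, $n_u\approx2.365\,k\ln k$ for all $m\ge2$, as \eqref{eq:nstar} predicts. For $m=1$, it is $n_u\approx2.610\,k\ln k$.

When $m\ge2$ and $R<B$, the transition can be resolved completely. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}
\label{thm:window}
Fix $m\ge2$ and $\alpha$ such that $R<B$, and let $t_n\dfn(nR-\ln k!)/\sqrt{Vn^*}$. Then, as $k\to\infty$,
\[
 \sup_{n>m}\left|P_c(n)-\Phi(t_n)\right|\to0
 \qquad\mbox{and}\qquad
 \sup_{n>m}\left|d_n-\Phi(t_n)\right|\to0
\]
in probability over the source.
\end{theorem}

The same curve governs the weakest and the strongest tasks of an observer who knows the source. Telling the cryptogram from uniform noise takes as many letters as finding the entire key. For success probability $\Phi(t)$, the required length is $n^*+(t+o(1))\sqrt{Vn^*}/R$.

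\subsection{Comparison with Memoryless Sources}
\label{sec:iid}

No i.i.d.\ source is deciphered this early. At least $k/2$ of its probabilities $\theta_b$ are at most $2/k$. Hence, two letters satisfy $(\sqrt{\theta_u}-\sqrt{\theta_v})^2=O(k^{-3})$. Exchanging them gives a source whose Bhattacharyya coefficient with the original one is $1-O(k^{-3})$ per letter. Thus, $P_c(n)\le\frac12+o(1)$ whenever $n=o(k^3)$. This agrees with the boundary $k\approx n^{1/3}$ found for the linear distribution in \cite[Theorem~7]{sh2}. Generic memory reduces the required length to order $k\ln k$.

\section{Competing Permutations - Proofs}
\label{sec:perm}

In this section, $k$ is large and $m<n\le C_0k\ln k$ for a fixed $C_0$. Constants may depend on $m$, $\alpha$, $\eps$, and $C_0$, but not on $n$ or $\sigma$. Let
\[
 \ell\dfn\lceil\ln^2k\rceil,\qquad \zeta\dfn k(\ln k)^{3/4},\qquad
 \delta\dfn(\ln k)^{-1/5},\qquad \tau\dfn\frac{nR}{k\ln k}.
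\]
Note that $\zeta=o(\delta k\ln k)$. An event is \emph{overwhelming} if its complement has probability $O(k^{-C})$ for every $C$.

Two standard facts on adapted indicators $I_1,\ldots,I_n$ will be used, with $z\ge1$.
\begin{itemize}
\item[(F1)] If the conditional probabilities of $I_t=1$ given the past always sum to at most $\mu$, then $\EE z^{\sum_tI_t}\le e^{(z-1)\mu}$.
\item[(F2)] If each conditional probability is at most (at least) $\eta$, the indicators can be coupled below (above) i.i.d.\ Bernoulli($\eta$) variables. In the first case,
\[
 \EE z^{\sum_tI_{t-r+1}\cdots I_t}\le\exp(nz^r\eta^r).
\]
This follows from H\"older's inequality over the residue classes of $t$ modulo $r$.
\end{itemize}

\subsection{Typical Sequences}

For $m<t\le n$, let $c_t\dfn(X_{t-m},\ldots,X_{t-1})$ be the context and $w_t\dfn(c_t,X_t)$ the \emph{window} at time $t$. For $w=(c,b)$, write $p(w)=p(b\mid c)$. Then, $L=\prod_tkp(w_t)$. Let $N_t(c)$ and $N_t(w)$ count the contexts and windows up to time $t$, and let $N\dfn N_n$. Integrating out $p$,
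\begin{equation}
 \PP(X_t=b\mid X^{t-1})=\frac{\alpha+N_{t-1}(c_t,b)}{k\alpha+N_{t-1}(c_t)},\qquad t>m. \label{eq:polya}
\end{equation}
Call $t$ \emph{regular} if no letter occurs more than $\ell$ times in $X^{t-1}$. A given context occurs at no more than $\ell$ regular times. At a regular time, for every set $S$ determined by $X^{t-1}$,
\begin{equation}
 \frac{|S|}{k+\ell/\alpha}\le\PP(X_t\in S\mid X^{t-1})\le\frac{|S|+\ell/\alpha}{k}. \label{eq:step}
\end{equation}

Let $G$ be the event that the following three conditions hold.
\begin{itemize}
\item[(i)] No letter occurs more than $\ell$ times in $X$. (Hence, all times are regular.)
\item[(ii)] At most $\ell^2$ times $t$ repeat an earlier pair $(X_{t-1},X_t)$.
\item[(iii)] At most $\ell^2$ times $t$ have $X_t$ equal to one of the $m$ preceding letters.
\end{itemize}

\begin{lemma}
\label{lem:G}
The event $G$ is overwhelming. Also, $X$ can be coupled with $X'\sim U$ so that, with overwhelming probability, they differ in at most $\ell^2$ positions.
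\end{lemma}

\begin{proof}{of Lemma~\ref{lem:G}}
Fix a letter $b$. It occurs at most $\ell$ times before the last regular time, and the context of each occurrence appears at no more than $\ell$ regular times. By \eqref{eq:polya}, the conditional probabilities of $X_t=b$ at regular times sum to at most $n/k+\ell^2/(k\alpha)=O(\ln k)$. If (i) fails, some letter occurs more than $\ell$ times at regular times. By (F1), this has probability at most $k\exp(O(\ln k)-\ell)$.

At a regular time, the events in (ii) and (iii) have conditional probability $O(\ell/k)$, by \eqref{eq:step}. By \eqref{eq:polya}, $X_t$ can be set equal to a fresh uniform letter $X'_t$, except with conditional probability at most $\ell/(k\alpha)$. In all three cases the probabilities sum to $O(\ln^3k)$, and (F1) applies.
\end{proof}

Given $X$, the rows of $p$ are independent Dirichlet vectors with parameters $\alpha+N(w)$. We may thus write $p(c,b)=g_{(c,b)}/\sum_{b'}g_{(c,b')}$, where the $g_w$ are independent Gamma variables with shapes $\alpha+N(w)$. By the Gamma tail bounds, for $X\in G$ it is overwhelming that
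\begin{equation}
 \ln kp(w)=\ln(g_w/\alpha)+O(k^{-1/3})\quad\mbox{and}\quad|\ln(g_w/\alpha)|\le\ell\qquad\mbox{for all }w. \label{eq:gamma}
\end{equation}
If $N(w)=1$, then $\ln(g_w/\alpha)$ has mean $R$ and variance $V$. Write $w\subset F$ if all letters of $w$ lie in $F$.

\begin{lemma}
\label{lem:typ}
With overwhelming probability, for all $F\subseteq\Sigma$,
\begin{equation}
 \left|\sum_{t:\,w_t\subset F}\ln kp(w_t)-nR\left(\frac{|F|}{k}\right)^{m+1}\right|\le\zeta . \label{eq:typ}
\end{equation}
\end{lemma}

\begin{proof}{of Lemma~\ref{lem:typ}}
Fix $F$ and a small constant $a>0$. The number of windows of $X'$ inside $F$ has mean $(n-m)(|F|/k)^{m+1}$, and one letter changes it by at most $m+1$. By the bounded differences inequality, it deviates by more than $a\zeta$ with probability $\exp(-\Omega(k\sqrt{\ln k}))$. By Lemma~\ref{lem:G}, the corresponding number for $X$ differs from it by $O(\ell^2)$.

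Now, condition on $X\in G$. At most $2\ell^2$ times have $N(w_t)>1$. Under \eqref{eq:gamma}, these times and the errors $O(k^{-1/3})$ contribute $o(k)$ to the sum. The remaining terms $\ln(g_{w_t}/\alpha)$ are i.i.d., with mean $R$ and an exponential moment. By Bernstein's inequality, their sum deviates from its mean by more than $a\zeta$ with probability $\exp(-\Omega(k\sqrt{\ln k}))$. Both bounds survive a union over the $2^k$ sets $F$.
\end{proof}

Let $G^*$ be the intersection of $G$ with the event \eqref{eq:typ}. On $G^*$, $|\ln L-nR|\le\zeta$. Since $Z\ge1$ and $\EE Z=M$, Markov's inequality gives $\EE\ln^2Z=O(k^2\ln^2k)$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}
 \EE\left[(1-\one_{G^*})\ln Z\right]\to0. \label{eq:bad}
\end{equation}

\subsection{Collisions}

Fix $\sigma$, let $F$ be its set of fixed letters, and let $j\dfn k-|F|$. A time $t>m$ is \emph{moved} if $w_t\not\subset F$. Let $J$ be the number of moved times. Two distinct times $t,t'$ \emph{collide} if $w_t=\sigma^iw_{t'}$ for some $i\in\{-1,0,1\}$. A moved time can collide only with a moved time. Let $A$ count the times that collide with an earlier time, and let $A^\circ$ count the moved ones among them.

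A colliding time that is not counted in $A$ is the first occurrence of one of the three windows $\sigma^iw_t$, for some $t$ that is counted. Thus, at most $4A$ times, and at most $4A^\circ$ moved times, collide with any other time.

\begin{lemma}
\label{lem:coll}
If $1\le z\le\ell^{O(1)}$, then
\[
 \EE\left[z^{A^\circ}\one_G\right]\le\exp\left(j\,\ell^{O(1)}/k\right),\qquad
 \EE\left[z^{A}\one_G\right]\le\exp\left(\ell^{O(1)}k^{1-m}\right).
\]
\end{lemma}

\begin{proof}{of Lemma~\ref{lem:coll}}
A regular time $t$ is counted in $A^\circ$ only if, for some moved $t'<t$ and some $i$, $c_t=\sigma^ic_{t'}$ and $X_t=\sigma^iX_{t'}$. Given the past, each pair $(t',i)$ with a matching context contributes probability $O(\ell/k)$. There are at most $(m+1)j\ell$ moved times before the last regular time, and each pair $(t',i)$ matches at most $\ell$ regular times. The conditional probabilities thus sum to $O(j\ell^3/k)$, and (F1) gives the first bound.

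Let $I_t=1$ if $t$ is regular and $(X_{t-1},X_t)=\sigma^i(X_{t'-1},X_{t'})$ for some $t'<t$ and $i\in\{-1,0,1\}$. At most $3\ell$ values of $X_t$ cause this, so by \eqref{eq:step},
\begin{equation}
 \PP(I_t=1\mid X^{t-1})=O(\ell/k). \label{eq:It}
\end{equation}
On $G$, every $t$ counted in $A$ has $I_{t-m+1}=\cdots=I_t=1$. The second bound follows from (F2) with $r=m$.
\end{proof}

The posterior mean of a product of transition probabilities is the product of the successive predictive probabilities. Hence, for any set $\mathcal T$ of times,
\[
 \EE\left[\prod_{t\in\mathcal T}kp(\sigma w_t)\,\Big|\,X\right]\le\prod_{t\in\mathcal T}\left(1+\frac{N'_t}{\alpha}\right),
\]
where $N'_t$ is $N(\sigma w_t)$ plus the number of earlier $t'\in\mathcal T$ with $w_{t'}=w_t$. On $G$, $N'_t\le2\ell$. If $t$ collides with no other time, then $N'_t=0$ when $t$ is moved, and $N'_t=1$ when it is not. With $z=(1+2\ell/\alpha)^4$, it follows that on $G$,
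\begin{equation}
 \EE\left[\prod_{t\ \mathrm{moved}}kp(\sigma w_t)\,\Big|\,X\right]\le z^{A^\circ},\qquad
 \EE\left[L(\sigma X)\mid X\right]\le\left(1+\frac1\alpha\right)^{n-m-J}z^{A}. \label{eq:pred}
\end{equation}

\subsection{Three Ranges of Permutations}

A permutation is \emph{near} if $2\le j\le\delta k$, and \emph{far} if $|F|<\delta k$. Any other permutation, except the identity, is \emph{intermediate}. Split the sum in \eqref{eq:ZL} accordingly as
\[
 Z=1+Z_{\rm near}+Z_{\rm int}+Z_{\rm far}.
\]
Also, let $Z_s$ be the part of $Z$ that comes from permutations with exactly $sk$ fixed letters.

\begin{lemma}
\label{lem:mid}
For every $s\in\{0,1/k,\ldots,1\}$,
\begin{align}
 \EE\left[Z_s\one_{G^*}\right]&\le\exp\left\{\left[1-s-\tau(1-s^{m+1})\right]k\ln k+3\zeta\right\}, \label{eq:mid1}\\
 \EE\left[\frac{Z_s\one_{G^*}}{\max\{1,M/L\}}\right]&\le\exp\left\{-s\left(1-s\min\{\tau,1\}\right)k\ln k+5\zeta\right\}. \label{eq:mid2}
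\end{align}
\end{lemma}

\begin{proof}{of Lemma~\ref{lem:mid}}
For $\sigma$ with $sk$ fixed letters,
\[
 \EE\left[\frac{P(\sigma X)}{P(X)}\one_{G^*}\right]
 \stackrel{(a)}{\le}e^{-nR(1-s^{m+1})+2\zeta}\,\EE\left[\one_G\prod_{t\ \mathrm{moved}}kp(\sigma w_t)\right]
 \stackrel{(b)}{\le}e^{-nR(1-s^{m+1})+3\zeta}.
\]
In $(a)$, the times that are not moved cancel, and the rest of the denominator is bounded by \eqref{eq:typ} for $\Sigma$ and for $F$. Step $(b)$ uses \eqref{eq:pred} and Lemma~\ref{lem:coll}. There are at most $k^{(1-s)k}$ such permutations, which proves \eqref{eq:mid1}.

On $G^*$, $\max\{1,M/L\}\ge\exp\{(1-\tau)^+k\ln k-2\zeta\}$. The quantity $(1-\tau)^+-(1-s)+\tau(1-s^{m+1})$ equals $s-\tau s^{m+1}$ for $\tau\le1$, and is at least $s-s^{m+1}$ for $\tau\ge1$. Since $s^{m+1}\le s^2$, \eqref{eq:mid2} follows.
\end{proof}

\begin{lemma}
\label{lem:near}
If $n\ge(1+\eps)(k\ln k)/B$, then $\EE\left[\sqrt{Z_{\rm near}}\,\one_G\right]\to0$.
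\end{lemma}

\begin{proof}{of Lemma~\ref{lem:near}}
Fix a near $\sigma$ and $X\in G$. Let $\nu_w\dfn\frac12[N(\sigma^{-1}w)-N(w)]$ and $\nu_c\dfn\sum_b\nu_{(c,b)}$. Each moved time $t$ adds $-\frac12$ to $\nu_{w_t}$ and $\frac12$ to $\nu_{\sigma w_t}$. By the Dirichlet integral,
\[
 \EE\left[\sqrt{\frac{P(\sigma X)}{P(X)}}\,\Bigg|\,X\right]
 =\prod_w\frac{\Gamma(\alpha+N(w)+\nu_w)}{\Gamma(\alpha+N(w))}\cdot
 \prod_c\frac{\Gamma(k\alpha+N(c))}{\Gamma(k\alpha+N(c)+\nu_c)} .
\]
We have $\sum_c\nu_c=0$, $\sum_c|\nu_c|\le J$, and $\psi=\ln(k\alpha)+O(\ell/k)$ on $[k\alpha,k\alpha+\ell]$. Hence, the second product is $e^{O(J\ell/k)}$.

If a moved time $t$ collides with no other, then $N(w_t)=1$, $N(\sigma w_t)=0$, and no other time contributes to these two windows. Their two factors in the first product multiply to $\beta$. There are at least $J-4A^\circ$ such times. The other windows have $\sum|\nu_w|\le4A^\circ$, and each has a factor of at most $O(\ell)^{|\nu_w|}$. The conditional mean is therefore at most $\beta_k^Jz^{A^\circ}$, where $\beta_k=\beta+o(1)$ and $z=\ell^{O(1)}$.

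Next, consider the indicators of the events that $X_t\notin F$ or $t$ is not regular. By \eqref{eq:step} and (F2), they dominate i.i.d.\ Bernoulli variables with parameter $\eta=j/(k+\ell/\alpha)\le\delta$. Cut the times into blocks of length $h=\lceil\delta^{-1/2}\rceil$. A one among the middle $h-2m$ positions of a block lies in $m+1$ windows contained in that block. Since $h\to\infty$ and $h\eta\to0$,
\[
 \EE\left[\beta_k^J\one_G\right]\le
 \left[1-(1-\beta_k^{m+1})\left(1-(1-\eta)^{h-2m}\right)\right]^{\lfloor n/h\rfloor}
 \le\exp\left\{-(B-o(1))\frac{nj}{k}\right\}.
\]
By H\"older's inequality with a sufficiently small fixed $\kappa>0$, and by Lemma~\ref{lem:coll},
\[
 \EE\left[\beta_k^Jz^{A^\circ}\one_G\right]\le
 \EE\left[\beta_k^J\one_G\right]^{1-\kappa}\EE\left[z^{A^\circ/\kappa}\one_G\right]^\kappa\le k^{-(1+\eps/2)j}.
\]
At most $k^j$ permutations move $j$ letters, and the square root is subadditive. The required mean is thus at most $\sum_{j\ge2}k^{-\eps j/2}\to0$.
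\end{proof}

For the far range, let $\sigma$ be uniform and independent of $(p,X)$, and let $L'\dfn L(\sigma X)$. Define
\[
 \xi\dfn\EE[L'\mid X,\sigma]\,\one_G\one\{\sigma\mbox{ is far}\}.
\]

\begin{lemma}
\label{lem:far}
If $m\ge2$, then $\EE(\xi-1)^+\to0$. If $m=1$, then $\EE\xi\le\exp(\ell^{O(1)})$.
\end{lemma}

\begin{proof}{of Lemma~\ref{lem:far}}
Fix a far $\sigma$ with $f$ fixed letters. Let $\bar\xi\ge1$ be the right-hand side of the second bound in \eqref{eq:pred}. The exponent $n-m-J$ counts runs of $m+1$ letters in $F$. By \eqref{eq:step} and (F2), with $\eta=(f+\ell/\alpha)/k$,
\[
 \EE\left[(1+1/\alpha)^{2(n-m-J)}\one_G\right]\le\exp\left(O(n\eta^2)\right).
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:coll} then give, for a constant $C$,
\[
 \EE\left[\bar\xi\,\one_G\right]\le\exp\left\{\frac{Cf^2\ln k}{k}+\ell^{O(1)}k^{-\min\{1,m-1\}}\right\}.
\]
For $f\le k^{1/3}$, the first term of the exponent is $o(1)$. If $m\ge2$, this yields $\EE[(\bar\xi-1)\one_G]=o(1)$, uniformly over these $\sigma$.

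A uniform permutation has $f$ fixed letters with probability at most $1/f!$. For $f>k^{1/3}$, $\ln f!\ge\frac14f\ln k$. Therefore,
\[
 \sum_{k^{1/3}<f<\delta k}\frac{e^{Cf^2(\ln k)/k}}{f!}\le\sum_{f>k^{1/3}}k^{-(1/4-C\delta)f}\to0 .
\]
Both claims follow.
\end{proof}

Define $\widetilde\PP$ as follows. The pair $(X,\sigma)$ has the same distribution as under $\PP$. Given the pair, the rows of $p$ are independent Dirichlet vectors with parameters $\alpha+N(w)+N(\sigma^{-1}w)$. This is the posterior of $p$ tilted by $L'$. For $m\ge2$ and any function $\varphi$ with values in $[0,1]$, Lemma~\ref{lem:far} thus gives
\begin{equation}
 \EE\left[\frac{\one_G}{M}\sum_{\sigma\ \mathrm{far}}L(\sigma X)\,\varphi\big(L,L(\sigma X)\big)\right]
 =\widetilde\EE\left[\xi\,\varphi(L,L')\right]\le\widetilde\EE\,\varphi(L,L')+o(1). \label{eq:tilt}
\end{equation}

\begin{lemma}
\label{lem:clt}
Let $m\ge2$ and $\tau\ge1/2$. Under $\widetilde\PP$, the pair $(\ln L-nR,\ \ln L'-nR)/\sqrt{nV}$ converges in distribution to two independent standard normal variables. Under $\PP$, its first component converges to a standard normal variable.
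\end{lemma}

\begin{proof}{of Lemma~\ref{lem:clt}}
Call $t$ \emph{private} if each of $c_t$ and $\sigma c_t$ appears exactly once in the combined list of the contexts of $X$ and $\sigma X$. If $t$ is not private, there are two possibilities. Either $X_{t-1}\in F$, or $c_t=\sigma^ic_{t'}$ for some $t'\ne t$ and $i\in\{-1,0,1\}$. Since $m\ge2$, the latter relates the pairs of letters that end at $t-1$ and $t'-1$.

On $G$, there are thus at most $\ell|F|+4\sum_tI_t$ times that are not private, with $I_t$ as in \eqref{eq:It}. This bound has mean $\ell^{O(1)}$, because $\EE|F|=1$. Given $X\in G$ and $\sigma$, each term $\ln kp(w_t)$ or $\ln kp(\sigma w_t)$ has absolute mean $O(\ln\ell)$. Hence, these times contribute $o(\sqrt n)$ in probability.

The terms of the private times use distinct rows, so they are independent under $\widetilde\PP$ given $(X,\sigma)$. Each is distributed as the logarithm of $k$ times a Beta$(\alpha+1,(k-1)\alpha)$ variable. It has mean $R+O(1/k)$, variance $V+O(1/k)$, and a bounded third absolute moment. Lyapunov's theorem gives the first claim. Under $\PP$, the private terms $\ln kp(w_t)$ have the same joint distribution, which gives the second.
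\end{proof}

\section{Markov Sources - Proofs}
\label{sec:proofs}

\subsection{Unicity Distance}

\begin{proof}{of Theorem~\ref{thm:unicity}}
By monotonicity, it suffices to treat the boundary values of $n$.

First, let $n=\lceil(1+\eps)n_u\rceil$, so that $\tau\ge1+\eps$. For $s\le1-\delta$, the exponent in \eqref{eq:mid1} is at most $-\eps\delta k\ln k+3\zeta$. Together with Lemma~\ref{lem:near}, this gives $\EE[\sqrt{Z-1}\,\one_{G^*}]\to0$. Since $\ln Z\le\sqrt{Z-1}$, \eqref{eq:bad} yields $\EE\cE_n\to0$. The other claims for this range follow from \eqref{eq:ident} and \eqref{eq:pc}.

Next, let $n=\lfloor(1-\eps)(k\ln k)/R\rfloor$. On $G^*$, $M/L\to\infty$. Also, $P(\Lambda<x)\le x$, because $E[1/\Lambda]=1$. Hence, $Z=\Lambda M/L\to\infty$ in probability, and $\EE P_c(n)\to0$ by \eqref{eq:pc}.

It remains to treat $n=\lfloor(1-\eps)(k\ln k)/B\rfloor$. We find a transposition that is more likely than the true key. Let
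\[
 \lambda=n/k,\qquad \rho=\beta^{m+1}=1-B,\qquad r=\lfloor\lambda\rho\rfloor,\qquad \pi_0=e^{-\lambda}\lambda^r/r! .
\]
Then,
\begin{equation}
 k\pi_0\rho^r=ke^{-\lambda B}\cdot e^{-\lambda\rho}\frac{(\lambda\rho)^r}{r!}=k^{\eps-o(1)}. \label{eq:poi}
\end{equation}
The letter counts of $X'$ are i.i.d.\ Poisson($\lambda$) variables conditioned on their sum being $n$, an event of probability at least $1/(e\sqrt n)$. By a Chernoff bound, it is overwhelming that at least $k\pi_0/2$ letters occur exactly $r$ times in $X'$. By Lemma~\ref{lem:G}, it is then overwhelming that $G$ holds and at least $k\pi_0/3$ letters occur exactly $r$ times in $X$. Condition on such an $X$.

Discard every letter that occurs in the first or last $m$ positions, occurs twice in one window, or belongs to a repeated window. This removes $O(\ell^2)$ letters. Call two distinct letters \emph{neighbors} if they share a window of $X$. A letter has at most $2m\ell$ neighbors. A greedy choice thus gives a set $\cU$ of $k^{1-o(1)}\pi_0$ remaining letters, each occurring $r$ times, no two of which are neighbors or have a common neighbor.

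Each $u\in\cU$ lies in exactly $\mu\dfn(m+1)r$ distinct windows of $X$. For $u,v\in\cU$, let $\cW_{uv}$ consist of these windows with $u$ replaced by $v$. A member of $\cW_{uv}$ determines $v$, which is its only letter in $\cU$. It also determines $u$, because its other letters are neighbors of $u$. The sets $\cW_{uv}$ are therefore disjoint, and for $u\ne v$ their members do not occur in $X$.

It follows that the sums $Q_{uv}\dfn\sum_{w\in\cW_{uv}}\ln g_w$ are independent. The $g_w$ in $Q_{uv}$ have shape $\alpha+1$ if $u=v$, and shape $\alpha$ otherwise. Under \eqref{eq:gamma}, the transposition $\sigma$ of $u$ and $v$ satisfies
\begin{equation}
 \ln\frac{P(\sigma X)}{P(X)}=Q_{uv}+Q_{vu}-Q_{uu}-Q_{vv}+o(1). \label{eq:swap}
\end{equation}

Let $y=\mu\psi(\alpha+\frac12)$. If all shapes are changed to $\alpha+\frac12$, each sum has mean $y$. By the central limit theorem, it then lies in each of $[y-\sqrt\mu,y]$ and $[y+1,y+\sqrt\mu]$ with probability bounded away from $0$. Changing the measure back, for $u\ne v$,
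\begin{align*}
 \pi_1&\dfn\PP(Q_{uu}\le y\mid X)\ge e^{y/2-O(\sqrt\mu)}\left[\Gamma(\alpha+\tfrac12)/\Gamma(\alpha+1)\right]^\mu,\\
 \pi_2&\dfn\PP(Q_{uv}\ge y+1\mid X)\ge e^{-y/2-O(\sqrt\mu)}\left[\Gamma(\alpha+\tfrac12)/\Gamma(\alpha)\right]^\mu .
\end{align*}
Thus, $\pi_1\pi_2\ge\beta^\mu k^{-o(1)}=\rho^rk^{-o(1)}$, and $|\cU|\pi_1\pi_2\to\infty$ by \eqref{eq:poi}.

With probability tending to $1$, at least $|\cU|\pi_1/2$ letters have $Q_{uu}\le y$. Each pair of these letters independently has $Q_{uv},Q_{vu}\ge y+1$ with probability $\pi_2^2$. The expected number of such pairs is $\Omega((|\cU|\pi_1\pi_2)^2)\to\infty$, so one exists with probability tending to $1$. For this pair, \eqref{eq:swap} is positive, and the maximum likelihood decoder fails. Since that decoder is optimal, $\EE P_c(n)\to0$.
\end{proof}

\subsection{Pattern Entropy}

Define
\[
 Y\dfn\frac1M\sum_{\sigma\ \mathrm{far}}L(\sigma X),\qquad
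 W\dfn\frac{Z_{\rm near}+Z_{\rm int}}{\max\{1,M/L\}} .
\]
Then, $Z_{\rm far}=MY/L$ and $\EE[Y\one_G]=\EE\xi$. The ratio in \eqref{eq:T} becomes
\begin{equation}
 T=\min\{1,L/M\}+W+\min\{1,M/L\}\,Y . \label{eq:split}
\end{equation}

\begin{proof}{of Theorem~\ref{thm:short}}
The equality is \eqref{eq:ident}. By monotonicity, take $n=\lfloor(1-\eps)n^*\rfloor$, so that $\tau\le1-\eps$. For $s\ge\delta$, the exponent in \eqref{eq:mid2} is at most $-\eps\delta k\ln k+5\zeta$. Hence, $\EE[W\one_{G^*}]\to0$. On $G^*$, $L/M\to0$ uniformly, and so $\Lambda=T$. By \eqref{eq:split},
\[
 \EE[\Lambda\one_{G^*}]\le\EE\xi+o(1).
\]
Apply Jensen's inequality on $G^*$, and use $\ln\Lambda\le n\ln k$ on its complement. This gives $\EE D_n\le\ln^+\EE\xi+o(1)$, and Lemma~\ref{lem:far} completes the proof.
\end{proof}

\begin{proof}{of Theorem~\ref{thm:main}}
Let $n_1=\lceil2n^*\rceil$, and first consider any sequence $n=n(k)\le n_1$. It suffices to prove convergence along subsequences on which $\PP(L\le M)=\EE q$ tends to a limit $\bar q$, and on which either always $\tau<1/2$ or always $\tau\ge1/2$.

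\emph{Near and intermediate permutations.} Since $R<B$, we can fix $\eps>0$ with $(1-\eps)/R\ge(1+\eps)/B$. The intermediate permutations are covered by \eqref{eq:mid2}, because $s(1-s)\ge\delta(1-\delta)$ for them. The near ones are covered by \eqref{eq:mid2} if $\tau\le1-\eps$, and by Lemma~\ref{lem:near} otherwise. Hence,
\begin{equation}
 \EE\left[\sqrt W\,\one_{G^*}\right]\to0 . \label{eq:W}
\end{equation}
Also, $\EE[Y\one_G]\le1+o(1)$ by Lemma~\ref{lem:far}. Thus, $\EE[\sqrt T\,\one_{G^*}]=O(1)$. Together with $T\le Z$ and \eqref{eq:bad}, this shows that $\ln^+T$ is uniformly integrable as $k\to\infty$.

\emph{The event $L>M$.} We have $|\ln(L/M)|\to\infty$ in probability. This follows from Lemma~\ref{lem:typ} if $\tau<1/2$, and from Lemma~\ref{lem:clt} otherwise. Since $Y$ is bounded in probability, \eqref{eq:split} and \eqref{eq:W} give
\begin{equation}
 (T-1)\one\{L>M\}\to0,\qquad (T-Y)\one\{L\le M\}\to0\qquad\mbox{in probability.} \label{eq:TY}
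\end{equation}

\emph{The event $L\le M$.} We claim that for every fixed $a\ge2$, $T_a\dfn\min\{T,a\}$ satisfies
\begin{equation}
 \EE[T_a;\,L\le M]\le\bar q^{\,2}+o(1). \label{eq:q2}
\end{equation}
If $\tau<1/2$, then $\bar q=1$, and \eqref{eq:q2} follows from \eqref{eq:TY} and $\EE[Y\one_G]\le1+o(1)$.

If $\tau\ge1/2$, let $Y'$ be the part of $Y$ that comes from terms with $L(\sigma X)\le M$. Apply \eqref{eq:tilt} with $\varphi=(M/L')\one\{L'>M\}$. Its left-hand side is then the mean number of omitted terms on $G$, so
\[
 \PP(Y\ne Y',\,G)\le\widetilde\EE\left[M/L';\,L'>M\right]+o(1)\to0 .
\]
The limit holds because $|\ln(L'/M)|\to\infty$ in $\widetilde\PP$-probability, by Lemma~\ref{lem:clt}. Next, apply \eqref{eq:tilt} with $\varphi=\one\{L\le M,\,L'\le M\}$. By Lemma~\ref{lem:clt},
\[
 \EE[Y'\one_G;\,L\le M]\le\widetilde\PP(L\le M,\,L'\le M)+o(1)=\bar q^{\,2}+o(1).
\]
With \eqref{eq:TY}, this proves \eqref{eq:q2}.

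On $\{L\le M\}$, $T=\Lambda$, and so $\EE[1/T_a;\,L\le M]\le1+1/a$. Consequently,
\[
 \EE\left[\frac{(T_2-\bar q)^2}{T_2};\,L\le M\right]
 \stackrel{(a)}{\le}\EE\left[T_a-2\bar q+\frac{\bar q^{\,2}}{T_a};\,L\le M\right]
 \stackrel{(b)}{\le}\frac{\bar q^{\,2}}{a}+o(1),
\]
where $(a)$ holds because $(x-\bar q)^2/x$ increases for $x\ge\bar q$, and $(b)$ uses \eqref{eq:q2}. Letting $a\to\infty$,
\begin{equation}
 (T-\bar q)\one\{L\le M\}\to0\qquad\mbox{in probability.} \label{eq:Tq}
\end{equation}

\emph{Conclusion for $n\le n_1$.} By \eqref{eq:TY}, \eqref{eq:Tq}, and the uniform integrability of $\ln^+T$, we have $\limsup\EE\ln T\le\bar q\ln\bar q$. The second derivative of $x\ln x$ is at least $1$ on $(0,1]$. Hence,
\[
 \EE[q\ln q]\ge(\EE q)\ln(\EE q)+\tfrac12\mathrm{Var}(q).
\]
Substituting in \eqref{eq:gap},
\begin{equation}
 \EE\left[\overline H_n-H(\Psi^n)\right]+\tfrac12\mathrm{Var}(q)\le o(1). \label{eq:final}
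\end{equation}
Both terms are nonnegative, by Theorem~\ref{thm:general}, so both tend to $0$.

\emph{Longer blocks.} For $n>n_1$, \eqref{eq:gap} and $-q\ln q\le\sqrt q$ give $\overline H_n-H(\Psi^n)\le\cE_{n_1}+\sqrt q$. By Theorem~\ref{thm:unicity}, $\EE\cE_{n_1}\to0$. Under $P$, the sequence $1/L(X^n)$ is a martingale in $n$. By concavity,
\[
 q\le E\min\{1,M/L(X^n)\}\le E\min\{1,M/L(X^{n_1})\}.
\]
The mean of the last expression over the source tends to $0$, by Lemma~\ref{lem:typ}. These bounds do not depend on $n$, and the theorem follows.
\end{proof}

\subsection{The Critical Window}

\begin{proof}{of Theorem~\ref{thm:window}}
Fix a real $t$, and choose $n=n(k)$ with $t_n\to t$. By Lemma~\ref{lem:clt}, $\bar q=\Phi(-t)\in(0,1)$. By \eqref{eq:final}, $q\to\Phi(-t)$ in probability over the source.

Recall that $|\ln(L/M)|\to\infty$ in probability. On $\{L>M\}$, \eqref{eq:TY} gives $Z\to1$, and $\Lambda\ge L/M\to\infty$. On $\{L\le M\}$, \eqref{eq:Tq} gives $\Lambda\to\bar q$, and so $Z=\Lambda M/L\to\infty$. Therefore, for fixed $x\in(0,1)$, each of the bounded variables
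\[
 (1-1/\Lambda)^+,\qquad\one\{Z<2\},\qquad\one\{Z<1/x\}
\]
differs from $\one\{L>M\}$ by $o(1)$ in $\PP$-mean. Take expectations given $p$, use \eqref{eq:pc}, and let $x\to0$. This shows that $d_n$ and $P_c(n)$ both tend to $\Phi(t)$ in probability.

For every source, $d_n$ and $P_c(n)$ are nondecreasing in $n$ and lie in $[0,1]$. Since $\Phi$ is a continuous distribution function, convergence on arbitrarily fine finite grids of values of $t$ implies convergence uniformly in $n$.
\end{proof}

\section{Summary and Conclusions}

An upper bound on pattern entropy was derived for every source with full support. Dirichlet Markov sources of fixed order $m\ge2$ with $R<B$ attain it to within $o(1)$ per block, in mean over the source, as the alphabet grows. This covers almost all sources of these orders under the uniform and Jeffreys priors. Their patterns behave as those of a uniform i.i.d.\ source until Shannon's length $(\ln k!)/R$, and determine the sequence after a Gaussian window. For every fixed order and symmetric Dirichlet prior, the unicity distance is $(1+o(1))(k\ln k)/\min\{R,B\}$.

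Several cases are not covered. When $R\ge B$, the entropy is not determined between $(1-\eps)n^*$ and $(1+\eps)n_u$. For $m=1$, the error below this range is polylogarithmic rather than vanishing. The priors are symmetric, so the results do not apply to sources with skewed letter frequencies, such as natural languages. Finally, the decoder searches over all keys, and no efficient one is claimed.

\end{document}
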